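# COMPONENT SPLIT: THE PRICE OF TRAIN–TEST SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A useful test set resembles the training set in distribution and keeps its distance from individual training points. Hilbert Split pursues both goals, but its theory concerns only the first. We ask how much separation is compatible with that theory. For $n$ independent observations with $a\ge2$ predictors and a noisy response, the Hilbert Split algorithm attains separation of exact order $n^{-3/(2a)}$. We construct a design that attains the optimal order $n^{-1/a}$ while retaining unbiasedness, the variance rate $n^{-1-2/(a+1)}$, and the optimal Wasserstein rate. We also determine the cost of a prescribed separation: the minimax risk is the Hilbert rate multiplied by the size-biased mean component size of the similarity graph. At test fraction $\rho$, the variance rate, unbiasedness with vanishing risk, and Wasserstein control are lost when a continuum percolation probability exceeds $0$, $\rho$, and $1-\rho$, respectively.

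## 1 INTRODUCTION

A train–test split can mislead because its two parts have different distributions, or because test observations have close analogues in training. Hilbert Split (Anonymous Authors, 2026) addresses both problems. It sorts the joint predictor–response vectors along a Hilbert curve, cuts the order into strata, and takes one test point from each. A uniform choice within strata is unbiased and has variance $O(n^{-1-2/d})$ for Lipschitz summaries, where $d=a+1$. The implemented algorithm replaces this choice by a sequential max–min rule that separates the predictors. The separation achieved by either rule is not analyzed.

We ask **how far apart training and test sets can be placed before the guarantees of Hilbert stratification become unattainable**. The answer has two parts.

1. **Separation available within strata.** Uniform selection gives order $n^{-2/a}$. The max–min rule gives order $n^{-3/(2a)}$, and no sequential rule does better.
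2. **Separation available to any design.** Order $n^{-1/a}$ is attainable with no loss in the variance rate, up to a sharp constant given by continuum percolation. Beyond that constant, the best worst-case mean squared discrepancy is larger by at least a factor of order $n$.

A separated split must keep each component of the similarity graph intact. Members of a component can have very different responses, so a component has no single position on the Hilbert curve. We round small components jointly while preserving counts in Hilbert cells. We offset large components by changing the inclusion probabilities of nearby small ones.

Earlier work treats the two objectives largely apart. The Hilbert rate goes back to He & Owen (2016) and Li et al. (2022). Cytrynbaum (2026) proves the corresponding minimax rate over unbiased designs without a separation constraint. Steshin (2023) and Oga et al. (2026) observe that giant components obstruct molecular splits, and the latter measure the resulting distribution shift. Penrose (2003, Chapter 12) studies bisection of random geometric graphs, where the parts need only have equal sizes. To our knowledge, the optimal discrepancy at a prescribed separation has not been determined. Our rounding step adapts the cube method (Deville & Tillé, 2004) and the subspace walks of Lovett & Meka (2015) and Bansal (2019). We also use the random-sign argument of Bakhvalov (1959) and multiscale transport in the manner of Dudley (1969).

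Section 2 states the results. Section 3 develops the geometric tools, and section 4 assembles them into a splitting procedure. All proofs are in appendix A.

## 2 STATISTICAL PROPERTIES OF SEPARATED SPLITS

Let $a\ge2$ and $d=a+1$. The observations $D_i=(X_i,Y_i)\in[0,1]^a\times[0,1]$ are independent with law $P$, whose density $f$ is Lipschitz and strictly positive on the cube. Write $f_X$ for the predictor density. Fix a rational $\rho\in(0,1/2]$, and let $n\to\infty$ with $m=\rho n$ an integer. A split consists of a test set $T$ of size $m$ and its complement $R$, with empirical measures $\mu_T,\mu_R$.

The local geometry is a fixed continuous field $M(x)$ of positive definite $a\times a$ matrices. It plays the role of the slope matrix in Hilbert Split. Put

$$\delta(x,z)=\big\|M(\tfrac{x+z}{2})^{1/2}(x-z)\big\|,\qquad \operatorname{sep}(T)=\min_{i\in T,\ j\in R}\delta(X_i,X_j).$$

A *design* $\pi$ is a distribution of $T$ given the sample. It is *unbiased* if every observation enters $T$ with probability $\rho$. It is *$r$-separated* if $\operatorname{sep}(T)>r$ always. Let $\Phi$ be the class of 1-Lipschitz functions on $[0,1]^d$, normalized by $\phi(0)=0$. The risk of a design is

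$$\mathcal R(\pi)=\sup_{\phi\in\Phi}\mathbb E_\pi(\bar\phi_T-\bar\phi_R)^2,$$

where bars denote subset averages. As in the optimality result for Hilbert Split, the supremum is taken with the sample held fixed.

We write $U_n\asymp_P V_n$ when both $U_n/V_n$ and $V_n/U_n$ are bounded in probability. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,C$ do not depend on $n$.

### 2.1 SEPARATION UNDER HILBERT STRATIFICATION

Let $H_d$ be a Hilbert curve and $h_d$ a measurable right inverse. We use the locality bound (He & Owen, 2016)

$$\|H_d(u)-H_d(v)\|\le2\sqrt{d+3}\,|u-v|^{1/d}.\tag{1}$$

For $\rho=1/k$, sort the observations by $h_d(D_i)$ and form consecutive strata of size $k$. A rule is *sequential* if its test point in stratum $b$ depends only on strata $1,\dots,b$ and independent randomness.

The *max–min rule* is the selection step in Algorithm 1 of Anonymous Authors (2026). At each stratum, it maximizes the smallest distance among the newly created train–test pairs. Each distance uses $M$ evaluated at the central observation of the test point's stratum.

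**Theorem 2.1 (Separation within strata).** *Let $\rho=1/k$ for an integer $k\ge3$.*

*(a) Independent uniform selection gives $\operatorname{sep}(T)\asymp_P n^{-2/a}$.*

*(b) The max–min rule gives $\operatorname{sep}(T)\asymp_P n^{-3/(2a)}$. Every sequential rule gives $\operatorname{sep}(T)=O_P(n^{-3/(2a)})$.*

*(c) The maximum separation over all splits with one test point per stratum is $O_P(n^{-1/d-1/(a\lceil k/2\rceil)})$.*

The bound in (c) is $o(n^{-1/a})$ whenever $\lceil k/2\rceil<d$. This includes a 20% test fraction with three or more predictors. In that setting, even exhaustive search within the strata cannot reach the separation obtained next.

### 2.2 MINIMAX RISK AT A PRESCRIBED SEPARATION

Let $\mathcal R_n(r)$ be the infimum of the risk over $r$-separated designs, and $\mathcal R_n^{\rm u}(r)$ the infimum over those that are also unbiased. Let $\mathcal W_n(r)$ be the smallest $W_1(\mu_T,\mu_R)$ among $r$-separated splits. An empty infimum is $+\infty$.

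Join $i$ and $j$ when $\delta(X_i,X_j)\le r$. A split is $r$-separated exactly when $T$ is a union of components $G$ of this *similarity graph*. The mean size of the component containing a randomly chosen observation is

$$\chi_n(r)=\frac1n\sum_G|G|^2 .$$

For comparison, add the origin to a Poisson process of intensity $t$ on $\mathbb R^a$, and join points at distance at most one. Let $q_K(t)$ be the probability that the origin's component has at most $K$ points. The percolation probability and critical intensity are

$$\theta(t)=1-\lim_{K\to\infty}q_K(t),\qquad \lambda_c=\inf\{t:\theta(t)>0\}\in(0,\infty).$$

Consider radii $r=r_n>0$ with $nr^a\to\lambda\in[0,\infty)$, and set

$$g(x)=\frac{f_X(x)}{\sqrt{\det M(x)}},\qquad \Lambda=\lambda\max_x g(x),\qquad \vartheta=\theta(\Lambda).$$

We suppress the argument $r_n$ below.

**Theorem 2.2 (The price of separation).**

*(a) If $\vartheta=0$, then*

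$$\mathcal R_n\ \asymp_P\ \mathcal R_n^{\rm u}\ \asymp_P\ \chi_n\,n^{-1-2/d}.\tag{2}$$

*If $\Lambda<\lambda_c$, then $1\le\chi_n=O_P(1)$.*

*(b) If $\Lambda>\lambda_c$ and $\vartheta<1-\rho$, then $\chi_n\asymp_P n$ and*

$$\mathcal R_n\ \asymp_P\ \chi_n\,n^{-1-2/d}\ \asymp_P\ n^{-2/d}.$$

*The same order holds for $\mathcal R_n^{\rm u}$ if $\vartheta<\rho$. If $\vartheta>\rho$, then $\mathcal R_n^{\rm u}\ge c$ w.h.p.*

*(c) In cases (a) and (b), $\mathcal W_n\asymp_P n^{-1/d}$. If $\Lambda>\lambda_c$ and $\vartheta>1-\rho$, then $\mathcal W_n\ge c$ and $\mathcal R_n\ge c$ w.h.p.*

*Algorithm 1 below attains the risk and Wasserstein upper bounds simultaneously.*

| Regime | Best risk | Best unbiased risk | Best $W_1$ |
|---|---|---|---|
| $\Lambda<\lambda_c$ | $n^{-1-2/d}$ | $n^{-1-2/d}$ | $n^{-1/d}$ |
| $\Lambda>\lambda_c$, $\vartheta<\rho$ | $n^{-2/d}$ | $n^{-2/d}$ | $n^{-1/d}$ |
| $\Lambda>\lambda_c$, $\rho<\vartheta<1-\rho$ | $n^{-2/d}$ | $\ge c$ | $n^{-1/d}$ |
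| $\Lambda>\lambda_c$, $\vartheta>1-\rho$ | $\ge c$ | $\ge c$ | $\ge c$ |

The first threshold does not depend on the test fraction, and the Wasserstein rate does not detect it. Above it, every separated design has larger risk than simple random splitting, whose risk is $O(n^{-1})$. Since $\theta(t)\to1$ as $t\to\infty$, monotonicity in $r$ extends the last row to $nr^a\to\infty$. Thus $n^{-1/a}$ is the largest order of separation compatible with $W_1\to0$.

Formula (2) also holds for every sequence of radii with $\Lambda=\lambda_c$, provided $\theta(\lambda_c)=0$. This condition is known for $a=2$ (Meester & Roy, 1996). The formula then covers the entire critical window without requiring any critical exponent.

## 3 GEOMETRY OF THE COMPONENTS

The design needs a way to randomize scattered groups of observations, and a supply of small components throughout the predictor space. For $v\in\mathbb R^n$, write

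$$v(\phi)=\sum_i v_i\phi(D_i),\qquad \|v\|_*=\sup_{\phi\in\Phi}|v(\phi)|.$$

Direct calculation and Kantorovich duality give

$$\bar\phi_T-\bar\phi_R=\frac{(\mathbf 1_T-\rho)(\phi)}{n\rho(1-\rho)},\qquad W_1(\mu_T,\mu_R)=\frac{\|\mathbf 1_T-\rho\|_*}{n\rho(1-\rho)}.\tag{3}$$

### 3.1 ROUNDING WHOLE GROUPS

The following result makes no distributional assumption, and members of a group may lie anywhere in the cube.

**Proposition 3.1 (Group rounding).** *Let $d\ge3$. Partition at most $n$ points of $[0,1]^d$ into groups of size at most $K$. Let the probabilities $p_i\in[0,1]$ be constant on groups. There is a random binary vector $\xi$, constant on groups, with $\mathbb E\xi=p$, $|\sum_i(\xi_i-p_i)|<K$, and*

$$\sup_{\phi\in\Phi}\operatorname{Var}\xi(\phi)\le C_0(d+3)K^2n^{1-2/d},\qquad \|\xi-p\|_*\le C_0\sqrt{d+3}\,Kn^{1-1/d}.\tag{4}$$

*Here $C_0$ is absolute. If $\sum_i p_i$ is an integer and, for some $\eta>0$, at least $K/\eta$ singleton groups have $p_i\in[\eta,1-\eta]$, we may also require $\sum_i\xi_i=\sum_i p_i$.*

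### 3.2 COMPENSATING FOR LARGE COMPONENTS

Choose $\ell=2^{-J}$ with $n^{1/d}\le2^J<2n^{1/d}$. Divide the predictor space into dyadic cubes $B$ of side $\ell$, and call $B\times[0,1]$ a *column*. Columns are much wider than the separation radius, since $r/\ell\to0$.

Given $K$, call a component *small* if it has at most $K$ points and lies in one column. Call it *large* otherwise. Observations inherit these labels. Let $N_B$, $S_B$, and $L_B=N_B-S_B$ count all, small, and large observations in a column.

**Lemma 3.2 (Supply of small components).** *For fixed $K$ and $\varepsilon>0$, w.h.p. every column satisfies*

$$c\le\ell N_B\le C,\qquad S_B\ge\{q_K(\Lambda)-\varepsilon\}N_B .$$

Taking $K=1$ shows that a positive fraction of every column consists of isolated observations. When $\vartheta=0$, these can offset all large components. Write $\mathbf X=(X_1,\dots,X_n)$.

**Lemma 3.3 (Local compensation).** *Suppose $\vartheta=0$ and $K$ is a sufficiently large constant. On an event determined by $\mathbf X$ that holds w.h.p., there are numbers $\tau_i$ and weights $w_{ij}\ge0$, for large $i$ and isolated $j$, such that*

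$$\sum_jw_{ij}=1,\qquad \sum_iw_{ij}\le\rho/2,\qquad \mathbb E(\tau_i^2\mid\mathbf X)\le C\ell^2,$$

*and $\|D_i-D_j\|\le\sqrt d\,\tau_i$ whenever $w_{ij}>0$.*

## 4 ALGORITHM OF COMPONENT SPLIT

We assign the large components first, adjust the probabilities of the small components, and then round.

When $\vartheta=0$, draw independent $\zeta_G\sim\operatorname{Bernoulli}(\rho)$ for the large components. Set $p_i=\zeta_G$ for $i\in G$. For isolated $j$, set

$$p_j=\rho-\sum_{i\text{ large}}(p_i-\rho)w_{ij}.\tag{5}$$

All remaining observations have probability $\rho$.

Above the percolation threshold, give all large components a common label $\zeta$. Take $\zeta\sim\operatorname{Bernoulli}(\rho)$ if $\vartheta<\rho$, and $\zeta=0$ otherwise. Set

$$p_i=\begin{cases}\zeta,& i\text{ large},\\ \rho+(\rho-\zeta)L_B/S_B,& i\text{ small and }X_i\in B.\end{cases}\tag{6}$$

> **Algorithm 1** Component Split
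>
> **Require:** Sample, geometry $M$, radius $r$, test size $m$, cutoff $K$, choice of (5) or (6)
>
> 1. Find the components of the similarity graph and classify them as small or large.
> 2. Assign the large components and compute $p$ by (5) or (6).
> 3. Round the small components by proposition 3.1, preserving the total exactly.
> 4. **Return** the observations labeled one as $T$ and the others as $R$.

For a sufficiently large constant $K$, these steps are well defined w.h.p. in the corresponding regime. The weights come from one pass through a dyadic hierarchy. The rounding takes $O(n)$ steps, each requiring an orthonormal basis of a subspace, so the number of arithmetic operations is polynomial in $n$.

## 5 CONCLUSION

The cost of separating training from test data is the size-biased mean component size of the similarity graph. Below the percolation threshold this cost is bounded. Component Split then retains the unbiasedness, variance rate, and $W_1$ rate of randomized Hilbert stratification, with separation larger than that of the max–min rule by a factor of order $n^{1/(2a)}$.

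The results assume fixed predictors, a fixed nondegenerate geometry, a positive joint density, and no discarded observations. The risk lower bounds concern the worst summary for the observed sample. We do not settle the equalities $\vartheta=1-\rho$ and, for unbiased designs, $\vartheta=\rho$. The point $\Lambda=\lambda_c$ is covered only when $\theta(\lambda_c)=0$. Multiplicative constants are not optimized.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A gives the constructions and proofs, and states the percolation results on which they rely.

## A PROOFS

By compactness, there are $\beta,\kappa\ge1$ such that

$$\beta^{-1}\|v\|\le\|M(x)^{1/2}v\|\le\beta\|v\|,\qquad \kappa^{-1}\le f(y\mid x)\le\kappa .$$

The conditional density $f(y\mid x)$ is also Lipschitz.

### A.1 SEPARATION WITHIN STRATA

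Call a pair *close* if $\|X_i-X_j\|\le s$. We first show that

$$\mathbb P\{\text{some stratum meets two distinct close pairs}\}\le Cn^3s^{2a}.\tag{7}$$

The expected number of configurations of two close pairs sharing an endpoint is at most $Cn^3s^{2a}$. Otherwise the pairs are disjoint, say $\{i,i'\}$ and $\{j,j'\}$, with $i,j$ in one stratum. After deleting $i',j'$, the Hilbert ranks of $i,j$ still differ by less than $k$. By exchangeability this has probability $O(1/n)$. Given the other observations, the probability that $i'$ is close to $i$ and $j'$ to $j$ is at most $Cs^{2a}$. Summing over four indices proves (7).

**Proof of theorem 2.1(a).** Take $s=An^{-2/a}$. The number of close pairs has mean between $cA^a$ and $CA^a$. Markov's inequality with $A\to0$ gives the lower bound on separation.

The variance of this count is at most its mean plus $O(n^3s^{2a})$, and the latter term tends to zero. By (7), w.h.p. different close pairs meet disjoint sets of strata. Each is then divided between training and test independently, with probability at least $1/k$. Chebyshev's inequality with $A\to\infty$ gives the upper bound. □

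**Proof of theorem 2.1(b).** Suppose each stratum meets at most one close pair. At every stage, some candidate creates no close train–test pair:

- If the stratum meets no close pair, choose any point.
- If the pair lies inside the stratum, choose a third point.
- If its other endpoint is an earlier test point, choose its endpoint in the stratum.
- Otherwise, choose any point outside the pair.

The max–min score therefore exceeds $s/\beta$ at every stage. Every train–test pair is scored at some stage, so $\operatorname{sep}(T)>s/\beta^3$. Taking $s=An^{-3/(2a)}$ in (7) and letting $A\to0$ proves the lower bound.

For the upper bound, keep this $s$ and consider any sequential rule. The curve first fills a subcube $Q_1$ of side $1/2$. Let $Q_2$ be the other dyadic subcube with the same predictor projection. Put $b_0=\lfloor P(Q_1)m/2\rfloor$. W.h.p. the first $b_0$ strata lie in $Q_1$ and precede almost every point of $Q_2$.

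Let $V$ consist of the points of $Q_2$ whose predictor is within $s$ of the predictor of one of the first $b_0$ test points. The sample has only $O_P(n^2s^a)=O_P(\sqrt n)$ pairs of predictors within distance $2s$. Hence w.h.p. at least $b_0/2$ of the balls defining $V$ are disjoint. Each has at least a fraction $2^{-a}$ of its volume in the projection of $Q_2$. Thus, w.h.p.,

$$P(V)\ge cns^a=cA^an^{-1/2}.\tag{8}$$

Condition on the first $b_0$ strata, the last observation of each later stratum, and the auxiliary randomness. Row labels used for tie-breaking are independent of the order statistics and count as auxiliary randomness. This conditioning determines $V$.

For $b>b_0$, let $I_b$ be the set of points whose Hilbert index lies strictly between those of the last observations of strata $b-1$ and $b$. The other $k-1\ge2$ observations of stratum $b$ form an independent sample from $P(\cdot\mid I_b)$, independently across $b$. Put $v_b=P(V\mid I_b)$. If two of these observations lie in $V$, one of them enters training, and $\operatorname{sep}(T)\le\beta s$. The conditional probability that this never happens is at most $\exp(-\sum_bv_b^2)$.

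Unconditionally, $P(I_b)\sim\operatorname{Beta}(k,n+1-k)$, so $n\sum_bP(I_b)^2$ has bounded expectation. The mass beyond the last observation is $O_P(1/n)$. By (8) and Cauchy–Schwarz, w.h.p.

$$\sum_bv_b^2\ge\frac{\{\sum_bP(V\cap I_b)\}^2}{\sum_bP(I_b)^2}\ge\frac{cA^{2a}}{n\sum_bP(I_b)^2}.$$

Letting $A\to\infty$ finishes the proof. □

**Proof of theorem 2.1(c).** Put $q=\lceil k/2\rceil$ and $s=An^{-1/d-1/(aq)}$. Condition on the odd-numbered strata. Each interior even-numbered stratum is an independent sample of size $k$ from $P$ restricted to the intervening Hilbert interval. These samples are mutually independent.

The intervals are disjoint, so at least $cn$ of them have length at most $C/n$. By (1), the predictor projection of each such interval's image can be partitioned into

$$N'\le C(n^{-1/d}/s)^a=CA^{-a}n^{1/q}$$

cells of diameter at most $s$.

By Jensen's inequality, two independent points share a cell with probability at least $1/N'$, and three do so with probability at least $1/(N')^2$. Divide the $k$ points into pairs, with one triple if $k$ is odd. With probability at least $(N')^{-q}\ge cA^{aq}/n$, every point has a close partner in its own stratum. Every choice of test point then gives separation at most $\beta s$. The probability that no such stratum exists is at most $\exp(-cA^{aq})$. □

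### A.2 GROUP ROUNDING

**Proof of proposition 3.1.** Index the probabilities by the $N\le n$ groups, and call a coordinate *fractional* if it lies in $(0,1)$. We construct a martingale from $p$ to $\xi$.

Let $\mathcal Q_j$ partition the cube into the preimages under $h_d$ of $2^j$ equal intervals. By (1), each $\phi\in\Phi$ is within $\epsilon_j=\sqrt{d+3}\,2^{-j/d}$ of a function $\phi_j$ that is constant on these cells.

Let $J_0\ge0$ be the least integer with $N\le2^{J_0+2}$, so that $2^{J_0}\le n$. Run phases $j=J_0,\dots,0$. Phase $j$ starts with at most $2^{j+2}$ fractional coordinates and continues while more than $2^{j+1}$ remain.

At each step, let $\mathcal V$ be the space of vectors $v$ supported on the fractional coordinates and satisfying

$$\sum_Gv_G\,\#\{i\in G:D_i\in Q\}=0\qquad(Q\in\mathcal Q_j).\tag{9}$$

Its dimension exceeds $2^j$. Choose an orthonormal basis $(v_u)$. Let $\alpha_u,\alpha'_u>0$ be the largest steps along $v_u$ and $-v_u$ that remain in $[0,1]^N$. Select $u$ with probability $\gamma/(\alpha_u\alpha'_u)$, where $\gamma$ normalizes these probabilities. Move by $\alpha_uv_u$ with probability $\alpha'_u/(\alpha_u+\alpha'_u)$, and by $-\alpha'_uv_u$ otherwise.

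This step makes at least one more coordinate integral. It has mean zero and covariance $\gamma\Pi_{\mathcal V}$, where $\Pi_{\mathcal V}$ is the orthogonal projection.

Let $Z_j$ be the total displacement in phase $j$, and $\Gamma_j$ the sum of its values of $\gamma$. Condition on the history before the phase. A variable in $[0,1]$ has variance at most $1/4$, so orthogonality of martingale increments gives

$$2^j\,\mathbb E\Gamma_j\le\mathbb E\|Z_j\|^2\le2^{j+2}/4.$$

Consequently $\operatorname{Cov}(Z_j)\preceq(\mathbb E\Gamma_j)I\preceq I$.

By (9), the phase changes the weighted sum of $\phi$ by $\langle Z_j,e\rangle$, where

$$e_G=\sum_{i\in G}(\phi-\phi_j)(D_i)$$

for groups fractional at the start of the phase, and $e_G=0$ otherwise. Since $|e_G|\le K\epsilon_j$, this change has variance at most $2^{j+2}K^2\epsilon_j^2$ and absolute value at most $2^{j+2}K\epsilon_j$. The changes in different phases are orthogonal. Both bounds are geometric in $j$, with ratio at least $2^{1/3}$. Summing them gives the bounds in (4).

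At most two fractional coordinates remain. If there are two, take a maximal mean-zero step in the direction preserving $\sum_G|G|p_G$. Round any remaining fractional coordinate by a Bernoulli draw. These operations change the weighted sum of $\phi$ by at most $2K\sqrt d$. Only the final draw changes the total size, and it changes it by less than $K$.

For exact size, let $S$ be the specified singletons. First round the groups outside $S$, obtaining a size error $\Delta$ with $\mathbb E\Delta=0$ and $|\Delta|<K$. Subtract $\Delta/|S|$ from each probability in $S$. The probabilities stay in $[0,1]$, their means are unchanged, and the weighted sum of $\phi$ changes by at most $K\sqrt d$. Now round $S$ with group size one. The final size error is an integer of absolute value less than one, hence zero. The triangle inequality preserves (4) after enlarging $C_0$. □

### A.3 COMPONENT SIZES

We use three facts about the Poisson graph of section 2.2 (Meester & Roy, 1996; Penrose, 2003, Chapters 9–10).

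- **(F1)** For $t<\lambda_c$, the size of the origin's component has an exponentially decaying tail.
- **(F2)** The function $\theta$ is continuous on $(\lambda_c,\infty)$ and tends to one at infinity.
- **(F3)** For $t>\lambda_c$, the largest component of the graph restricted to $[0,s]^a$ has $\{t\theta(t)+o_P(1)\}s^a$ points as $s\to\infty$.

For fixed $\varepsilon>0$, the predictor sample can be coupled between Poisson processes of intensities $(1\pm\varepsilon)nf_X$, except with probability $O(e^{-cn})$. To do this, take Poisson numbers of terms from the same independent sequence.

**Proof of lemma 3.2.** The count $N_B$ is binomial with mean of order $n\ell^a\asymp\ell^{-1}\asymp n^{1/d}$. By Chernoff's inequality, w.h.p. all columns satisfy $|N_B/\mathbb EN_B-1|\le n^{-1/(3d)}$. Fix $B$ and condition on such a value of $N_B$.

Let $S'_B$ count the predictors that are farther than $(K+1)\beta r$ from $\partial B$ and whose component in the graph induced on $B$ has at most $K$ points. Edges have Euclidean length at most $\beta r$, so these components have no neighbors outside $B$. Hence $S'_B\le S_B$. The excluded boundary layer has conditional probability $O(r/\ell)=o(1)$.

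Around a remaining predictor $x$, apply the map $z\mapsto M(x)^{1/2}(z-x)/r$. Whether its component has at most $K$ points is determined in a bounded window. Along any sequence $x\to x_*$, the other points in that window converge to a Poisson process of intensity $\lambda g(x_*)$, and adjacency converges to distance at most one. Almost surely no limiting pair is at distance exactly one. The probability therefore tends to $q_K(\lambda g(x_*))\ge q_K(\Lambda)$. Compactness gives, uniformly in $B$,

$$\mathbb E(S'_B\mid N_B)\ge\{q_K(\Lambda)-o(1)\}N_B.$$

A point is adjacent to boundedly many components of the remaining graph. Indeed, its neighbors in distinct components lie within $\beta r$ of it and are more than $r/\beta$ apart. Moving one point thus changes $S'_B$ by at most $CK$. McDiarmid's inequality bounds the probability of a downward deviation of $\varepsilon N_B/2$ by $\exp(-c\varepsilon^2N_B/K^2)$. A union bound over the $O(n)$ columns completes the proof. □

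**Lemma A.1 (Subcritical components).** *If $\Lambda<\lambda_c$, then $\mathbb E\chi_n=O(1)$.*

*Proof.* We have $\mathbb E\chi_n=\mathbb E|G(1)|$, where $G(1)$ contains the first observation. Condition on $X_1$. For $u\le\lceil\log^2n\rceil$, the event $|G(1)|\ge u$ is determined within distance $u\beta r=o(1)$ of $X_1$.

For any fixed $\varepsilon>0$ and large $n$, this neighborhood has $f_X\le(1+\varepsilon)f_X(X_1)$, and its edges have length at most $(1+\varepsilon)r$ in the norm defined by $M(X_1)$. Take $\varepsilon$ small. After the upper Poisson coupling and a linear change of variables, the graph there is contained in a Poisson graph of a fixed intensity below $\lambda_c$. By (F1),

$$\mathbb P\{|G(1)|\ge u\}\le Ce^{-cu}+Ce^{-cn}.$$

Sum over $u\le n$, using the bound at $\lceil\log^2n\rceil$ for all larger $u$. □

**Lemma A.2 (A locally dense component).** *If $\Lambda>\lambda_c$ and $\varepsilon>0$, there is a fixed parallelepiped $A\subset(0,1)^a$ such that w.h.p. one component contains at least $(\vartheta-\varepsilon)N_A$ of the $N_A\ge cn$ predictors in $A$. In particular, $\chi_n\asymp_P n$.*

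*Proof.* Fix a small $\eta>0$ and an interior point $x_0$ with $\lambda g(x_0)\ge(1-\eta)\Lambda$. Choose a neighborhood $A$ that $M(x_0)^{1/2}$ maps to a cube. Make it small enough that $f_X/f_X(x_0)\in[1-\eta,1+\eta]$ on $A$, and that pairs within $M(x_0)$-distance $(1-\eta)r$ are adjacent.

Use the lower Poisson coupling, thin to constant intensity, and rescale. W.h.p. the graph on $A$ then contains a Poisson graph of intensity $t=(1-\eta)^{a+3}\lambda g(x_0)$ on a growing cube. This subgraph includes a fraction $1-O(\eta)$ of the predictors in $A$. Apply (F3), and use (F2) to choose $\eta$ sufficiently small. □

### A.4 LOCAL COMPENSATION

**Proof of lemma 3.3.** Put $\sigma=q_1(\Lambda)/2>0$. Choose $\eta\in(0,\rho\sigma/2]$ such that

$$(e-1)\kappa\eta<(1-e^{-\rho/2})\sigma/\kappa.\tag{10}$$

Since $\vartheta=0$, we can choose $K$ with $q_K(\Lambda)>1-\eta/2$. Apply lemma 3.2 with cutoffs $1$ and $K$. W.h.p. every column has at least $\sigma N_B$ isolated observations, at most $\eta N_B$ large observations, and $N_B\ge c/\ell$. Condition on predictors with these properties. The responses remain independent.

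Give each large observation demand one and each isolated observation capacity $\rho/2$. Within each column, process the dyadic intervals of the response axis from length $\ell$ up to length one. In each interval, assign unmet demand to unused capacity until one of them is exhausted. Let $w_{ij}$ be the amounts assigned. All demand is eventually met because $\eta\le\rho\sigma/2$.

Let $\tau_i$ be the length of the interval in which the demand of $i$ is completed. Then $w_{ij}>0$ implies $\|D_i-D_j\|\le\sqrt d\,\tau_i$.

Condition also on $Y_i$, and take a dyadic interval $I\ni Y_i$ with $|I|\ge\ell$. Let $L(I)$ and $U(I)$ count the large and isolated observations of the column with response in $I$. If $\tau_i>|I|$, demands inside $I$ have exhausted its capacity, so $L(I)>\rho U(I)/2$. By exponential Markov and (10),

$$\begin{aligned}\mathbb P(\tau_i>|I|\mid\mathbf X,Y_i)&\le\mathbb E\big(e^{L(I)-\rho U(I)/2}\mid\mathbf X,Y_i\big)\\&\le e\exp\big[\{(e-1)\kappa\eta-(1-e^{-\rho/2})\sigma/\kappa\}N_B|I|\big]\\&\le e^{1-c|I|/\ell}.\end{aligned}$$

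Summing over dyadic lengths gives $\mathbb E(\tau_i^2\mid\mathbf X)\le C\ell^2$. □

### A.5 UPPER BOUNDS IN THEOREM 2.2

**The case $\vartheta=0$.** The probabilities in (5) sum to $m$ and have mean $\rho$. On isolated observations they lie in $[\rho/2,3\rho/2]\subset[\rho/2,1-\rho/2]$. There are at least $cn$ such observations, so the exact-size version of proposition 3.1 applies. The resulting design is unbiased and $r$-separated.

For $\phi\in\Phi$,

$$(p-\rho)(\phi)=\sum_{G\text{ large}}(\zeta_G-\rho)b_G,\qquad b_G=\sum_{i\in G}\sum_jw_{ij}\{\phi(D_i)-\phi(D_j)\}.$$

Here $|b_G|\le\sqrt d\sum_{i\in G}\tau_i$. Independence of the $\zeta_G$ and Cauchy–Schwarz give

$$\sup_{\phi\in\Phi}\mathbb E_\zeta\{(p-\rho)(\phi)\}^2\le d\sum_{G\text{ large}}|G|\sum_{i\in G}\tau_i^2.$$

The components are determined by $\mathbf X$. By lemma 3.3, the right side has conditional expectation at most $C\ell^2n\chi_n$, so it is $O_P(\ell^2n\chi_n)$. Rounding has conditional mean $p$ and adds variance at most $Cn\ell^2$. Since $\chi_n\ge1$, (3) gives risk $O_P(\chi_n\ell^2/n)$.

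For every outcome of the design, we also have

$$\|\mathbf 1_T-\rho\|_*\le\sqrt d\sum_{i\text{ large}}\tau_i+Cn\ell=O_P(n\ell).$$

This proves the Wasserstein bound.

**The case $\Lambda>\lambda_c$, $\vartheta<1-\rho$.** For large $K$, lemma 3.2 gives an $\eta>0$ such that w.h.p. $S_B/N_B\ge\rho+\eta$ in every column. When $\zeta=0$, the small-component probabilities $\rho N_B/S_B$ are therefore bounded away from zero and one.

If $\vartheta<\rho$, we may also arrange $L_B/N_B\le\rho-\eta$. When $\zeta=1$, the probabilities $(\rho N_B-L_B)/S_B$ then lie in $[\eta,\rho]$. In this case $\mathbb E\zeta=\rho$, so (6) is unbiased. For either value of $\zeta$, the probabilities in a column sum to $\rho N_B$, and exact-size rounding applies.

Fix an allowed value of $\zeta$ and condition on $\mathbf X$. The coefficients $p_i-\rho$ are now fixed, bounded by one, and sum to zero in each column. Put $\nu=\sum_i(p_i-\rho)\delta_{D_i}$, where $\delta_{D_i}$ is a point mass.

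Consider a dyadic cube $Q=Q'\times I$ of side $2^{-j}\ge\ell$. Its base $Q'$ is a union of column bases. The function $x\mapsto P(Y\in I\mid X=x)$ is $C|I|$-Lipschitz. Cancellation within columns therefore gives

$$|\mathbb E\{\nu(Q)\mid\mathbf X\}|\le C\ell|I|\,\#\{i:X_i\in Q'\}.$$

Over cubes of this side, these bounds sum to $Cn\ell$, and the conditional variances sum to at most $n$. Hence

$$\mathbb E\Big(\sum_Q|\nu(Q)|\ \Big|\ \mathbf X\Big)\le Cn\ell+\sqrt{n2^{jd}}.$$

Approximate $\phi$ by its values at dyadic cube centers and telescope over levels. Since $\nu$ has total mass zero and total variation at most $n$,

$$\mathbb E(\|p-\rho\|_*\mid\mathbf X)\le Cn\ell+C\sum_{j=1}^J2^{-j}\big(n\ell+\sqrt{n2^{jd}}\big)\le Cn\ell.$$

The last step uses $d\ge3$ and $2^{Jd}\asymp n$. There are at most two values of $\zeta$. By (3) and (4), the largest $W_1(\mu_T,\mu_R)$ in the support of the design is $O_P(\ell)$. The risk is at most the square of this quantity. □

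### A.6 LOWER BOUNDS IN THEOREM 2.2

**The component-size bound.** Condition on predictors for which every $N_B\le C/\ell$, and fix $\varepsilon\in(0,1)$. Call $i$ *crowded* if another observation lies within $\varepsilon\ell$ of $D_i$ in the joint space. Only observations in $3^a$ columns can do so, each with conditional probability at most $2\kappa\varepsilon\ell$. Thus $\mathbb P(i\text{ crowded}\mid\mathbf X)\le C\varepsilon$.

Let $u_G$ count the crowded observations of $G$. Apply Markov's inequality to $\sum_Gu_G$ and $\sum_G|G|u_G$. With conditional probability at least $1-C\varepsilon$,

$$\sum_Gu_G\le m/2,\qquad \sum_G(|G|-u_G)^2\ge n\chi_n-2\sum_G|G|u_G\ge n\chi_n/2.\tag{11}$$

Draw independent uniform signs $\sigma_G$. Set $\phi_\sigma(D_i)=\sigma_G\varepsilon\ell/2$ for uncrowded $i\in G$, and set it to zero at crowded observations. These values are 1-Lipschitz on the sample. Extend them to the cube and subtract a constant to obtain a member of $\Phi$. The constant does not affect the discrepancy.

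For every $r$-separated split, $\mathbf 1_T-\rho$ is constant on components and has absolute value at least $\rho$. By (3) and (11),

$$\mathbb E_\sigma(\bar\phi_{\sigma,T}-\bar\phi_{\sigma,R})^2\ge\frac{\varepsilon^2\ell^2}{4n^2}\sum_G(|G|-u_G)^2\ge\frac{\varepsilon^2\ell^2\chi_n}{8n}.$$

Average over any $r$-separated design and exchange the two expectations. Some choice of signs attains this bound, so $\mathcal R_n^{\rm u}\ge\mathcal R_n\ge\varepsilon^2\ell^2\chi_n/(8n)$.

By (11), at least half of every test set is farther than $\varepsilon\ell$ from all training observations. Hence $\mathcal W_n\ge\varepsilon\ell/2$. Letting $\varepsilon\to0$ gives both lower bounds in probability.

**The thresholds $\rho$ and $1-\rho$.** Suppose $\Lambda>\lambda_c$, and take $A$ and its component $G$ from lemma A.2. Put

$$\psi(x,y)=\min\{1,\operatorname{dist}(x,A^c)/t\}.$$

For sufficiently small fixed $t>0$, w.h.p. at most $\varepsilon N_A$ observations with predictor in $A$ have $\psi<1$. Every $r$-separated split then satisfies one of

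$$\begin{aligned}G\subset T:&\qquad(\mathbf 1_T-\rho)(\psi)\ge(\vartheta-\rho-2\varepsilon)N_A,\\ G\subset R:&\qquad(\mathbf 1_T-\rho)(\psi)\le-\{\vartheta-(1-\rho)-2\varepsilon\}N_A.\end{aligned}$$

Here $t\psi\in\Phi$ and $N_A\ge cn$.

If $\vartheta>\rho$, choose $2\varepsilon<\vartheta-\rho$. An unbiased design takes the first alternative with probability $\rho$, so (3) gives $\mathcal R_n^{\rm u}\ge c$.

If $\vartheta>1-\rho\ge\rho$, choose $2\varepsilon<\vartheta-(1-\rho)$. Both alternatives then give discrepancy at least $c$ for the same summary $t\psi$. This bounds $\mathcal R_n$ and $\mathcal W_n$ below.

Together with appendix A.5 and lemmas A.1 and A.2, these bounds prove theorem 2.2. □
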